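\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\prev}{{\bullet}}
\newcommand{\since}{\mathbin{\mathsf{S}}}
\newcommand{\trig}{\mathbin{\mathsf{T}}}
\newcommand{\once}{{\blacklozenge}}
\newcommand{\dyn}{\widehat{\circ}\,\square}
\newcommand{\at}[1]{\langle #1\rangle}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Hh}{\mathbf{H}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LTLf}{\ensuremath{\mathrm{LTL}_f}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\sig}[1]{\mathit{#1}}
\newenvironment{proofof}[1]{\medskip\noindent{\bf Proof of #1.}}{\leavevmode\qed\medskip}

\begin{document}

\title{Recursive auxiliary atoms in past-present\\ temporal programs over finite traces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Completion and loop formulas describe the temporal stable models of a
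past-present program in \LTLf, but the description mentions every atom of the
program. We ask when auxiliary atoms can be removed from it. We treat auxiliary
atoms defined by non-disjunctive rules without recursion through negation inside
a time point, and classify all graphs formed by their occurrences in rule bodies.
Call an occurrence nested if it lies under a temporal operator or a negation.
If no cycle contains a nested occurrence, the atoms can be eliminated within \LTLf.
If, in each strongly connected component, all cycles with nested occurrences
contain the same ones, the atoms can be eliminated by modular counting, and these
graphs together yield exactly the solvable regular languages. Each remaining graph
is universal: every regular language can be read off, by a past formula, from a
definition with that graph. In particular, two recursive occurrences of one atom
suffice for all regular languages, whereas one occurrence produces only abelian groups.
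\end{abstract}

\section{Introduction}\label{sec:intro}

Temporal Equilibrium Logic~\cite{aguado} extends Answer Set Programming with the
connectives of linear time temporal logic. Its version for finite
traces~\cite{telf} is the basis of temporal answer set solving.
Cabalar, Di\'eguez, Laferri\`ere and Schaub~\cite{pp} singled out the
\emph{past-present} programs, in which heads speak about the current state and
bodies are arbitrary past formulas. They proved that completion and loop formulas
reduce these programs to \LTLf~\cite{ltlf}.

This reduction keeps the whole alphabet. An encoding, however, usually contains
auxiliary atoms that are of no interest to its user, and for these the reduction
provides only an implicit definition. Sometimes an explicit one exists.
The shooting example of~\cite{pp} needs no fluent for a loaded gun, because
$\neg\sig{unload}\since\sig{load}$ does the same job. In general none exists,
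since recursion through time can simulate any finite automaton. It is then natural
to ask how much recursion is needed for that, and what remains of the reduction
when there is less. With past-present rules the answer is not apparent from the
number of atoms, as a single cycle may run through arbitrarily many nested
\emph{since} and \emph{trigger} operators, each of which stores information.

We answer the question for \emph{defined} auxiliary atoms, that is, atoms with
non-disjunctive rules and no recursion through negation inside a time point.
We refine the dependency graph of~\cite{pp} by giving it one edge per occurrence,
and by marking as \emph{nested} the occurrences under a temporal operator or a
negation. Our main result divides all such graphs into three classes, according to
the languages that past formulas can read off from definitions with a given graph.
\emph{Flat} graphs give the star-free languages. \emph{Circular} graphs together
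give the solvable languages, which are those of past temporal logic with modular
counting~\cite{bmt,stt}. Every other graph gives, on its own, all regular languages.
We also show that the number of cycles stacked in a circular graph yields a strict
hierarchy, and that eliminating even one recursive occurrence may require
arbitrarily deep nesting of counting operators.

These three language classes are well known. Ronca~\cite{ronca} obtains them by
adding algebraic operators to non-recursive programs. For temporal ontologies,
Artale et al.~\cite{artale} classify rewritability by the form of the clauses.
Kurucz et al.~\cite{kurucz} show that rewritability of a given query with modular
quantifiers is \textsc{ExpSpace}-complete, and note that those syntactic classes
do not capture this level. Here the operators are fixed, and the solvable level is
delimited by a condition on the recursion that can be tested in polynomial time.

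Our upper bound builds on circuit complexity. Kuhtz and Finkbeiner~\cite{kf}
observed that a temporal formula, viewed as a function of one subformula, is a planar
circuit. Monotone planar circuits of constant width stay in $\mathrm{AC}^0$~\cite{blms}.
The closest result to ours is that of Hansen, Miltersen and Vinay~\cite{hmv}, who
place constant-width circuits on a cylinder in $\mathrm{ACC}^0$. We follow their
idea of tracking intervals of ones. Their circuits are acyclic, whereas a loop
calls for a fixed point inside a time point, so we prove what we need in full.
The universality result resembles Thomas' theorem that one existentially quantified
set suffices for all regular languages~\cite{thomas}. In our case, the set must be
derived rather than guessed, and its rules may mention it only twice.

Section~\ref{sec:background} recalls past-present programs and introduces defined
atoms. Section~\ref{sec:graphs} presents occurrence graphs and the classification.
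Sections~\ref{sec:circular} and~\ref{sec:branching} deal with the circular and the
universal case, and Section~\ref{sec:conclusion} concludes.
All proofs are in the appendix.

\section{Past-present programs with auxiliary atoms}\label{sec:background}

\emph{Past formulas} over a finite alphabet $\mathcal{A}$ are built from atoms and
$\bot$ with $\neg$, $\wedge$, $\vee$ and the temporal operators $\prev$ (previous),
$\since$ (since) and $\trig$ (trigger). A \emph{trace} $\T=T_0\cdots T_{\lambda-1}$
is a nonempty sequence of subsets of $\mathcal{A}$. We write $\Hh\le\T$ if the two
traces have the same length and $H_t\subseteq T_t$ for all $t$.
At a time point $t$, such a pair $(\Hh,\T)$ satisfies
\begin{itemize}
\item an atom $a$ if $a\in H_t$, and $\neg\varphi$ if $(\T,\T)$ does not satisfy $\varphi$ at $t$;
\item $\prev\varphi$ if $t>0$ and $\varphi$ holds at $t-1$;
\item $\varphi\since\psi$ if, for some $j\le t$, $\psi$ holds at $j$ and $\varphi$ holds throughout $(j,t]$;
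\item $\varphi\trig\psi$ if, for all $j\le t$, $\psi$ holds at $j$ or $\varphi$ holds somewhere in $(j,t]$.
\end{itemize}
The clauses for $\bot$, $\wedge$ and $\vee$ are classical, and we identify $\T$
with $(\T,\T)$. A formula true in $(\Hh,\T)$ is also true in $\T$ (\emph{persistence}).
We abbreviate
\[
\top=\neg\bot,\qquad \once\varphi=\top\since\varphi,\qquad
\at{\gamma}\varphi=\neg\gamma\since(\gamma\wedge\varphi).
\]
Thus $\at{\gamma}\varphi$ has the value that $\varphi$ had when $\gamma$ last held,
and is false if $\gamma$ has never held. It contains $\varphi$ only once.

A \emph{past-present program}~\cite{pp} is a finite set of rules of three kinds.
An \emph{initial} rule $H\leftarrow B$ applies at time $0$, a \emph{dynamic} rule
$\dyn(H\leftarrow B)$ applies at all later points, and a \emph{final} rule
$\bot\leftarrow B$ applies at the last point. Heads are disjunctions of atoms.
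Bodies are past formulas in dynamic rules, and conjunctions of literals otherwise.
The pair $(\Hh,\T)$ is a \emph{model} if, in both $(\Hh,\T)$ and $\T$, the body of
each rule implies its head wherever the rule applies. A trace $\T$ is a
\emph{temporal stable model} (TS-model) if it is a model and no $(\Hh,\T)$ with
$\Hh<\T$ is one. An occurrence of an atom is \emph{present} if it is not in the
scope of $\prev$.

By~\cite[Theorem~2]{pp}, the TS-models of a program are the classical models of its
completion and its loop formulas. Each of these requires a past formula to hold at
the first point, the last point, all points, or all points but the first.
Hence there is a single past formula that holds at the last point of a trace iff
the trace is a TS-model.

We split $\mathcal{A}$ into a set $V$ of \emph{visible} atoms and a set $X$ of
\emph{auxiliary} atoms. We let $\Sigma=2^V$ and write $\T|_V$ for the projection of $\T$ to $V$.

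\begin{definition}[Defined atoms]\label{def:definition}
A \emph{definition} of $X$ is a finite set $D$ of initial and dynamic rules, each
with a single atom of $X$ as its head, that satisfies the following condition
separately for its initial and its dynamic rules. If we draw an edge from $a$ to
$b\in X$ for each present occurrence of $b$ in the body of a rule for $a$, then no
cycle contains an occurrence in the scope of negation.

A program $P$ \emph{defines} $X$ if the rules of $P$ with an atom of $X$ in the head
form a definition.
\end{definition}
Recursion through $\neg\prev$ is allowed, and the other rules of $P$ are unrestricted.
An \emph{extension} of $\W\in\Sigma^+$ by $D$ is a model $\T$ of $D$ with
$\T|_V=\W$ such that $D$ has no model $(\Hh,\T)$ with $\Hh<\T$ and $\Hh|_V=\W$.

\begin{proposition}\label{prop:extension}
Every $\W\in\Sigma^+$ has exactly one extension by a definition $D$.
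\end{proposition}

\begin{definition}[Query]
A \emph{query} $(D,\psi)$ consists of a definition $D$ and an arbitrary past formula
$\psi$ over $V\cup X$. It \emph{recognises} the set of all $\W\in\Sigma^+$ whose
extension satisfies $\psi$ at its last point.
\end{definition}

\begin{proposition}\label{prop:programs}
If $P$ defines $X$ by the rules $D$, then some query $(D,\psi)$ recognises the
projections to $V$ of the TS-models of $P$. Conversely, the language of any query
$(D,\psi)$ is the set of these projections for a program whose definition consists
of $D$ and of rules for new auxiliary atoms that occur in no body of the definition.
\end{proposition}

As an example, take a gun with two barrels that changes barrel after each burst,
a burst being a maximal run of the visible atom $\sig{shoot}$.
Let $\sig{first}$ stand for $\neg\once(\neg\sig{shoot}\wedge\once\sig{shoot})$, and
let $D_1$ be the definition
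\begin{align*}
&\sig{left}\leftarrow\sig{shoot}\\
\dyn\big(&\sig{left}\leftarrow\sig{shoot}\wedge(\sig{first}\vee
\at{\neg\sig{shoot}}\at{\sig{shoot}}\at{\neg\sig{shoot}}\at{\sig{shoot}}\sig{left})\big).
\end{align*}
The four nested operators look back two bursts, so $\sig{left}$ holds during the
odd-numbered bursts. The query $(D_1,\at{\sig{shoot}}\sig{left})$ recognises the
traces with an odd number of bursts, which \LTLf\ cannot define. There is no
$\prev$ in $D_1$, and its only cycle is the loop $\{\sig{left}\}$ in the sense
of~\cite{pp}. So a loop that is confined to one time point can still count.

Finally, recall that a regular language is \emph{star-free} iff all groups in its
syntactic monoid are trivial~\cite{schutz}. For subsets of $\Sigma^+$, this is
equivalent to definability in \LTLf, and to definability by a past formula
evaluated at the last point~\cite{ltlf,ppltl}. The language is \emph{solvable} if
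all these groups are solvable. This is equivalent to definability by a past formula
with \emph{counting operators}~\cite{bmt,stt}, where $\mathsf{Mod}_{m,r}\varphi$
holds at $t$ if the number of points $j\le t$ satisfying $\varphi$ is $r$ modulo $m$.

\section{Occurrence graphs}\label{sec:graphs}

The dependency graph of~\cite{pp} records positive present occurrences. To eliminate
atoms, we have to record all occurrences, with their multiplicities.

\begin{definition}[Occurrence graph]
The \emph{occurrence graph} of a definition $D$ is the directed multigraph on $X$
with one edge from $a$ to $b$ for each occurrence of $b\in X$ in the body of a
dynamic rule with head $a$. The edge is \emph{plain} if the occurrence lies in the
scope of $\wedge$ and $\vee$ only, and \emph{nested} otherwise.
\end{definition}
Let $G$ be any finite directed multigraph with plain and nested edges. We let
$\Lang(G)$ be the class of languages, over arbitrary sets $V$, recognised by
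queries whose definition has occurrence graph $G$. Cycles are always simple.
A \emph{ring} is a strongly connected component that contains a nested edge.

\begin{definition}[Flat, circular, branching]
The graph $G$ is \emph{flat} if it has no ring. It is \emph{circular} if every
cycle that contains a nested edge of a ring contains all nested edges of that ring.
It is \emph{branching} if it is not circular.
\end{definition}
Flat graphs are circular, and cycles of plain edges are unrestricted in both.
To test circularity, one deletes each nested edge of a ring in turn and checks that
no other nested edge of that ring still lies on a cycle.

\begin{theorem}\label{thm:main}
Let $G$ be an occurrence graph.
\begin{enumerate}
\item If $G$ is flat, then $\Lang(G)$ is the class of star-free languages.
\item If $G$ is circular but not flat, then all languages in $\Lang(G)$ are solvable
and some are not star-free. Every solvable language belongs to $\Lang(G')$ for some
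circular $G'$.
\item If $G$ is branching, then $\Lang(G)$ is the class of regular languages.
\end{enumerate}
\end{theorem}
Here and below, languages do not contain the empty word.
With Proposition~\ref{prop:programs}, we obtain the following extension of the
reduction in~\cite{pp}.

\begin{corollary}\label{cor:programs}
Let $P$ be a past-present program that defines $X$, with occurrence graph $G$.
The projections to $V$ of its TS-models are definable in \LTLf\ if $G$ is flat, and
by a past formula with counting operators if $G$ is circular. Neither condition on
$G$ can be weakened, up to the addition of vertices that lie on no cycle.
\end{corollary}
By~\cite{bt}, evaluating a fixed query is in $\mathrm{AC}^0$ for flat graphs and in
$\mathrm{ACC}^0$ for circular ones, while every branching graph admits an
$\mathrm{NC}^1$-complete query.

The graph of $D_1$ is one vertex with one nested edge. It is circular, and indeed
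the parity of the number of bursts is expressed by
$\mathsf{Mod}_{2,1}(\sig{shoot}\wedge\neg\prev\sig{shoot})$.
A second nested occurrence of $\sig{left}$ would make the graph branching.

\section{Circular definitions}\label{sec:circular}

In a ring of a circular graph, the relevant operators are arranged around one
circle. Stored values can be copied, erased or merged with a neighbour, but they
cannot overtake each other. This limits the groups that may appear.
The \emph{height} of a circular graph is the largest number of rings met by a path.
A ring \emph{passes through} an operator if one of its edges is an occurrence in
the scope of that operator.

\begin{theorem}\label{thm:upper}
Let $(D,\psi)$ be a query whose graph is circular of height $h$, and let each ring
pass through at most $k$ temporal operators. Then every group in the syntactic
monoid of its language is solvable of derived length at most $h$. The prime factors
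of its order are at most $2k$, and at most $k$ if no ring passes through a negation.
\end{theorem}
With a single recursive occurrence, as in $D_1$, all groups are therefore abelian.
For an inertia rule $\dyn(p\leftarrow q\vee(\prev p\wedge\neg r))$ with visible $q$
and $r$, we have $k=1$, so all groups are trivial.

Conversely, one recursive occurrence can count modulo any $m$. Let $p$ not occur in
$\varphi$, let $p$ agree with $\varphi$ at time $0$, and consider
\begin{equation}\label{eq:counter}
\dyn\big(p\leftarrow\varphi\wedge(\neg\prev\once\varphi\vee(\prev\at{\varphi})^m\,p)\big),
\end{equation}
where the exponent denotes iteration of a prefix. Then $p$ holds exactly at the
points satisfying $\varphi$ that are numbered $1,m+1,2m+1,\dots$

\begin{theorem}\label{thm:solvable}
Every solvable language is recognised by a query with a circular graph.
If $\eta$ is a morphism from $\Sigma^+$ onto a finite solvable group of derived
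length $h$, then the least height of such a query for $\eta^{-1}(1)$ is exactly $h$.
\end{theorem}
So the hierarchy of heights is strict. In view of~\eqref{eq:counter}, one might
expect each ring to be worth one layer of counting operators. It can be worth more.
For $n\ge2$ and $V=\{v\}$, let $D_n$ consist of the initial fact $p$ and the rule
\[
\dyn\big(p\leftarrow v\wedge\prev(\at{v}\prev)^{n-2}(\neg v\since\prev p)\big).
\]

\begin{theorem}\label{thm:nesting}
For $n\ge 2$, any past formula with counting operators that defines the language of
$(D_n,p)$ nests these operators to depth at least $n-1$.
\end{theorem}

\section{Branching definitions}\label{sec:branching}

A branching graph has two nested edges in the same ring, one of which lies on a
cycle that avoids the other. We show that this is all a universal definition needs.

\begin{theorem}\label{thm:branching}
Let $G$ be branching and let $L\subseteq\Sigma^+$ be regular. Then $L$ is recognised
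by a query whose definition has graph $G$ and contains no auxiliary atom in the scope
of negation.
\end{theorem}
The two edges become two shift registers, which can carry out any finite computation,
one bit at a time. Such a computation takes many steps, and the input keeps arriving
meanwhile. The input must therefore be processed in long blocks. These cannot have a
fixed length, because the formulas that control the registers mention only visible
atoms and so cannot count. We cut the input at \emph{marks} that it determines
locally, as in Krieger's marker lemma~\cite{krieger}. Where marks are far apart, the
input is periodic. There, one register counts periods while the other keeps the state
of an automaton for $L$.

For the smallest branching graph, the construction gives a normal form.

\begin{corollary}\label{cor:two}
Every regular $L\subseteq\Sigma^+$ is recognised by a query whose definition is
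\[
\dyn(p\leftarrow\varphi_1),\qquad\dyn(p\leftarrow\varphi_2),
\]
where $p$ is the only auxiliary atom and occurs exactly once in each $\varphi_i$,
under $\prev$ and not under negation.
\end{corollary}
This definition has no loops in the sense of~\cite{pp}. By Theorem~\ref{thm:upper},
neither occurrence can be spared in general.

\section{Conclusion}\label{sec:conclusion}

We have determined, for each occurrence graph, whether the defined atoms of
past-present programs with that graph can always be eliminated in \LTLf, can always
be eliminated with modular counting, or give access to all regular languages.
The criterion concerns the graph alone, so a particular program may be simpler than
its graph suggests. We have not tried to optimise the size of the constructions, and
the classification does not cover auxiliary atoms that are guessed.

Theorem~\ref{thm:solvable} gives the least height needed for the word problem of a
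group. For other solvable languages, Theorem~\ref{thm:upper} gives a lower bound, and
we do not know whether the least height is computable.

\begin{thebibliography}{99}

\bibitem{aguado} Aguado, F., Cabalar, P., Di\'eguez, M., P\'erez, G., Schaub, T.,
Schuhmann, A., Vidal, C.: Linear-time temporal answer set programming.
Theory Pract. Log. Program. \textbf{23}(1), 2--56 (2023)

\bibitem{artale} Artale, A., Kontchakov, R., Kovtunova, A., Ryzhikov, V., Wolter, F.,
Zakharyaschev, M.: First-order rewritability of ontology-mediated queries in linear
temporal logic. Artif. Intell. \textbf{299} (2021)

\bibitem{blms} Barrington, D.A.M., Lu, C.J., Miltersen, P.B., Skyum, S.: On monotone
planar circuits. In: IEEE Conference on Computational Complexity (1999)

\bibitem{bt} Barrington, D.A.M., Th\'erien, D.: Finite monoids and the fine structure
of $\mathrm{NC}^1$. J. ACM \textbf{35}(4), 941--952 (1988)

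\bibitem{bmt} Baziramwabo, A., McKenzie, P., Th\'erien, D.: Modular temporal logic.
In: LICS (1999)

\bibitem{pp} Cabalar, P., Di\'eguez, M., Laferri\`ere, F., Schaub, T.: Past-present
temporal programs over finite traces. arXiv:2307.12620 (2023)

\bibitem{telf} Cabalar, P., Kaminski, R., Schaub, T., Schuhmann, A.: Temporal answer
set programming on finite traces. Theory Pract. Log. Program. \textbf{18}(3-4),
406--420 (2018)

\bibitem{ppltl} De Giacomo, G., Di Stasio, A., Fuggitti, F., Rubin, S.: Pure-past
linear temporal and dynamic logic on finite traces. In: IJCAI, pp. 4959--4965 (2020)

\bibitem{ltlf} De Giacomo, G., Vardi, M.: Linear temporal logic and linear dynamic
logic on finite traces. In: IJCAI, pp. 854--860 (2013)

\bibitem{eilenberg} Eilenberg, S.: Automata, Languages, and Machines, vol.~B.
Academic Press (1976)

\bibitem{fw} Fine, N.J., Wilf, H.S.: Uniqueness theorems for periodic functions.
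Proc. Amer. Math. Soc. \textbf{16}, 109--114 (1965)

\bibitem{hmv} Hansen, K.A., Miltersen, P.B., Vinay, V.: Circuits on cylinders.
Comput. Complex. \textbf{15}, 62--81 (2006)

\bibitem{krieger} Krieger, W.: On the subsystems of topological Markov chains.
Ergodic Theory Dynam. Systems \textbf{2}, 195--202 (1982)

\bibitem{kr} Krohn, K., Rhodes, J.: Algebraic theory of machines I.
Trans. Amer. Math. Soc. \textbf{116}, 450--464 (1965)

\bibitem{kf} Kuhtz, L., Finkbeiner, B.: Efficient parallel path checking for
linear-time temporal logic with past and bounds. Log. Methods Comput. Sci.
\textbf{8}(4) (2012)

\bibitem{kurucz} Kurucz, A., Ryzhikov, V., Savateev, Y., Zakharyaschev, M.: Deciding
FO-rewritability of regular languages and ontology-mediated queries in linear temporal
logic. J. Artif. Intell. Res. \textbf{76} (2023)

\bibitem{mps} Mallet-Paret, J., Smith, H.L.: The Poincar\'e--Bendixson theorem for
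monotone cyclic feedback systems. J. Dynam. Differential Equations \textbf{2},
367--421 (1990)

\bibitem{rt} Rhodes, J., Tilson, B.: Lower bounds for complexity of finite semigroups.
J. Pure Appl. Algebra \textbf{1}, 79--95 (1971)

\bibitem{ronca} Ronca, A.: The transformation logics. arXiv:2304.09639 (2023)

\bibitem{schutz} Sch\"utzenberger, M.P.: On finite monoids having only trivial
subgroups. Inf. Control \textbf{8}, 190--194 (1965)

\bibitem{stt} Straubing, H., Th\'erien, D., Thomas, W.: Regular languages defined with
generalized quantifiers. Inf. Comput. \textbf{118}, 289--301 (1995)

\bibitem{thomas} Thomas, W.: Classifying regular events in symbolic logic.
J. Comput. Syst. Sci. \textbf{25}, 360--376 (1982)

\end{thebibliography}

\appendix
\section{Proofs}

\begin{proofof}{Proposition~\ref{prop:extension}}
Let $\T$ be a model of $D$. Suppose that $(\Hh,\T)$ is a model with $\Hh<\T$ and
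$\Hh|_V=\T|_V$, and let $t$ be the first point where the traces differ.
Replacing $H_j$ by $T_j$ for all $j>t$ gives another model. Indeed, the rules up to
$t$ are unaffected, and later rules hold by persistence. So minimality can be checked
one point at a time.

For $t>0$, unfold the dynamic rules with the equivalences
\[
\varphi\since\psi\equiv\psi\vee(\varphi\wedge\prev(\varphi\since\psi)),\qquad
\varphi\trig\psi\equiv\psi\wedge(\varphi\vee\prev(\varphi\trig\psi)),
\]
until all temporal operators lie inside subformulas $\prev\chi$. Replace these
subformulas and the visible atoms by their values in $\T$ at $t$, and call the
resulting propositional program $D^t$. Obtain $D^0$ from the initial rules in the
same way. By the above, $\T$ is an extension of $\W=\T|_V$ iff $T_t\cap X$ is a stable
model of $D^t$ for every $t$. The program $D^t$ depends only on $W_t$ and
$T_0\cdots T_{t-1}$. It is stratified by Definition~\ref{def:definition}, so it has
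exactly one stable model. The claim follows by induction on $t$.
\end{proofof}

Initial rules over $V$ can make $T_0\cap X$ any function of $W_0$, and they contribute
no edges. We therefore leave them implicit in constructions.

\begin{proofof}{Proposition~\ref{prop:programs}}
Let $\T$ be a TS-model of $P$. A model $(\Hh,\T)$ of $D$ with $\Hh|_V=\T|_V$ also
satisfies the other rules of $P$, since their heads are visible and their bodies
persistent. Hence $\T$ is the extension of $\T|_V$. It remains to take for $\psi$ the
past formula that characterises the TS-models of $P$ (Section~\ref{sec:background}).

Conversely, add to $D$ the rules $v\leftarrow\neg v'$ and $v'\leftarrow\neg v$, both
initial and dynamic, for each $v\in V$ and a new atom $v'$. Define a new atom
$\sig{acc}$ to agree with $\psi$ at all points, and add the final rule
$\bot\leftarrow\neg\sig{acc}$. In an extension, each true $v$ has the true body
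$\neg v'$, so it cannot be removed from a model. Thus the TS-models are exactly the
extensions that satisfy $\psi$ at the end.
\end{proofof}

We use three standard facts~\cite{eilenberg}. A \emph{group of} an automaton is a group
contained in its transition monoid. In a \emph{cascade}, each automaton reads the input
letter together with the states of the earlier ones.
\begin{enumerate}
\item[(F1)] If a finite monoid $M$ divides a finite monoid $M'$, then every group in $M$
is a quotient of a group in $M'$. This applies to the monoid of a subautomaton, and to
the syntactic monoid of a language recognised by an automaton.
\item[(F2)] Every group of a cascade of two automata has a normal subgroup that embeds
in a direct product of groups of the second, with a group of the first as quotient.
\item[(F3)] Every solvable language is recognised by a cascade of \emph{reset automata}
and \emph{counters}~\cite{kr}. The former have two states, and each letter acts as the
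identity or a constant. The latter have states $\Z_m$, and each letter adds a constant.
\end{enumerate}

We view $x\in\{0,1\}^m$ as an $m$-periodic function on $\Z$. A \emph{block} of a
nonconstant $x$ is a maximal interval $[i,j)$ of ones. Let $\beta(x)$ be the number of
blocks per period, with $\beta(x)=0$ for constant $x$. Such counts are used
in~\cite{hmv} and, for differential equations, in~\cite{mps}.

\begin{definition}[Orderly map]
A map $\Phi:\{0,1\}^m\to\{0,1\}^n$, with $m,n\ge1$, is \emph{orderly} if there are
nondecreasing $R,F:\Z\to\Z$ with $R(i+m)=R(i)+n$ and $F(i+m)=F(i)+n$ such that, for all $x$,
\begin{enumerate}
\item $\beta(\Phi x)\le\beta(x)$, and
\item if $\beta(\Phi x)=\beta(x)>0$, then $[i,j)\mapsto[R(i),F(j))$ is a bijection from
the blocks of $x$ to those of $\Phi x$.
\end{enumerate}
\end{definition}
Orderly maps compose, and so do their witnesses $R$ and $F$. A map whose values are all
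constant words is orderly, for any choice of witnesses.

\begin{lemma}\label{lem:orderly}
The following maps are orderly:
\begin{enumerate}
\item shifting cyclically, duplicating a letter, and deleting a letter (if $m\ge2$);
\item replacing two cyclically adjacent letters by their disjunction, or by their conjunction;
\item for given $\ast_1,\dots,\ast_m\in\{\vee,\wedge\}$, sending $x$ to the least
$m$-periodic solution $y$ of the equations $y_l=y_{l-1}\ast_l x_l$.
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:orderly}}
In the first case, $\Phi x=x\circ\pi$ for a nondecreasing $\pi:\Z\to\Z$, and we put
$R(i)=F(i)=\min\{l\mid\pi(l)\ge i\}$. In the second, let $q$ send old positions to new
ones. Put $R(i)=q(i)$ and $F(j)=q(j-1)+1$ for disjunction, and $R(i)=q(i-1)+1$ and
$F(j)=q(j)$ for conjunction. In both cases constant words remain constant. For
nonconstant $x$, the ones of $\Phi x$ are the union of the possibly empty intervals
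$[R(i),F(j))$, where $[i,j)$ ranges over the blocks of $x$. This union has at most
$\beta(x)$ blocks per period, with equality only if the intervals are nonempty and are
distinct blocks.

In the third case, $y$ is always constant unless both connectives occur, so assume that
they do. Call $l$ \emph{forcing} if $\ast_l=\vee$ and $x_l=1$, or $\ast_l=\wedge$ and
$x_l=0$. If no position is forcing, then $y=0$. Otherwise $y_l=x_{l'}$ for the greatest
forcing $l'\le l$. So $y$ arises from $x$ by deleting the other positions and
duplicating. Hence $\beta(y)\le\beta(x)$, and equality with a positive value requires a
forcing position in every maximal interval of ones or of zeros. Then a block $[i,j)$
becomes $[R(i),F(j))$, where $R(i)$ is the first $\vee$-position $\ge i$ and $F(j)$ is
the first $\wedge$-position $\ge j$.
\end{proofof}

\begin{definition}[Ring automaton]
A \emph{ring automaton} is a cyclic sequence of cells, each of which is a \emph{gate},
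a \emph{delay} or a \emph{latch}. Its state consists of one bit for each delay and latch.
An input letter assigns a monotone Boolean function $g(u)$ to each gate and $f(u,s)$ to
each latch. Writing $u$ for the output of the preceding cell and $s$ for the cell's own
bit, a gate outputs $g(u)$, a delay outputs $s$, and a latch outputs $f(u,s)$.
The least solution of these equations is taken. Each delay then stores $u$, and each
latch stores its output.
\end{definition}

\begin{lemma}\label{lem:ring}
Every nontrivial group of a ring automaton with $k$ bits is cyclic of order at most $k$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:ring}}
All transitions are monotone maps on $\{0,1\}^k$. Let $\Gamma$ be a nontrivial group with
identity $\varepsilon$, and let $Y$ be the image of $\varepsilon$. Then $\Gamma$ acts
faithfully on $Y$ by monotone permutations. These fix the least element
$z=\varepsilon(0\cdots0)$ and the greatest element $o=\varepsilon(1\cdots1)$ of $Y$,
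and $z\neq o$. Keeping only the $m\le k$ bits where $z$ and $o$ differ, we regard $Y$ as
a subset of $\{0,1\}^m$.

\smallskip\noindent\emph{Each $\gamma\in\Gamma$ acts on $Y$ as an orderly map.}
Take a word that induces $\gamma$ and run it from $z$ and from $o$. At any stage, call a
bit \emph{free} if its values in the two runs differ. They are then $0$ and $1$,
respectively. The bits that are not free have the same values in all runs from $Y$, and
we replace them by constants. Some bit is always free, since the two runs end in
different states. It suffices to show that each step acts on the cyclic word of free
bits as an orderly map.

Suppose first that there is a delay. Insert a temporary bit, initially $0$, for the
output of each gate, and one directly after the bit of each delay. Copy the bit of each
delay into its temporary bit. Starting after one of these, go once around the ring and
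update each gate, latch and delay bit from its predecessor and its own value. Finally,
delete the temporary bits. This performs the step, and we extend the notion of a free
bit to its intermediate stages. Each assignment has the form $x_l:=f(x_{l-1},x_l)$ with
$f$ monotone. After constants are substituted, it assigns a constant, $x_l$, $x_{l-1}$,
or the conjunction or disjunction of two adjacent free bits. The result is free unless
it is a constant. So the effect on the free bits is a composition of maps from the first
two cases of Lemma~\ref{lem:orderly}.

Suppose now that there is no delay. After substitution, each cell outputs a constant,
$s$, $u$, $u\wedge s$ or $u\vee s$, with $s$ free. If some cell ignores $u$, the solution
is unique and is computed by the same sweep, starting at that cell. Otherwise, all
outputs are $0$ in the run from $z$. As the two runs do not merge, some cell computes
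$u\vee s$, and all outputs are $1$ in the run from $o$. Thus all new bits are free.
The step deletes the free bits that are ignored, applies a map from the third case of
Lemma~\ref{lem:orderly}, and duplicates letters.

\smallskip\noindent\emph{The group is cyclic.}
Let $\mathcal{S}$ be the semigroup of triples $(\gamma,R,F)$ such that $\gamma$ agrees on
$Y$ with an orderly map having witnesses $R$ and $F$. It projects onto $\Gamma$.
Since $\gamma$ has finite order, it preserves $\beta$ on $Y$. Since $\Gamma$ is
nontrivial, $Y$ has a nonconstant member. Let $I$ and $J$ be the sets of all $i$ and all
$j$, respectively, such that $[i,j)$ is a block of a member of $Y$. These sets are
$m$-periodic, with, say, $a$ and $b$ elements per period.

Let $(\gamma,R,F)\in\mathcal{S}$. From $\gamma(Y)=Y$ we get $R(I)=I$. So $R$ permutes the
$a$ residue classes of $I$ and is injective on $I$. Being nondecreasing, it moves all
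elements of $I$ by the same number $r$ of places in $I$. Likewise, $F$ moves $J$ by some
number $f$ of places. Applying $\gamma$ repeatedly, $ab$ times, turns a block $[i,j)$
into the block $[i+brm,\,j+afm)$. Blocks have length strictly between $0$ and $m$, so $br=af$.

Consequently, if two triples have values $r$ that differ by $ca$, then their values $f$
differ by $cb$. Their maps $R$ then differ by $cm$ on $I$, and their maps $F$ differ by
$cm$ on $J$. They produce the same set of blocks from each nonconstant member of $Y$, and
so have the same $\gamma$. Thus the projection $\mathcal{S}\to\Gamma$ factors through the
homomorphism $\mathcal{S}\to\Z_a$ given by $r$. Hence $\Gamma$ is a quotient of a subgroup
of $\Z_a$, and $a\le m\le k$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:upper}}
We first describe an automaton for an arbitrary query. Keep one bit for each occurrence of
a temporal operator in the dynamic rules of $D$ and in $\prev\psi$. For $\prev\varphi$ it
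stores the current value of $\varphi$. For a since or trigger formula it stores the current
value of that formula. The bits at $t-1$ and the letter $W_t$ determine $D^t$, and hence
the values of all atoms, subformulas and bits at $t$. The bits at time $0$ are determined
by $W_0$. With one more bit that signals the first letter, we get a finite automaton for
the language. In particular, every query recognises a regular language.

Now let the graph be circular and let $C$ be a strongly connected component. The values of
its atoms depend only on the letter and on the bits in the rules for $C$ and for the
components reachable from $C$. A temporal subformula of a rule for $C$ that contains no
atom of $C$ gives a reset automaton, driven by the values of its arguments. The same holds
for those of $\prev\psi$. The remaining bits of $C$ exist only if $C$ is a ring. We collect
them in one automaton $\mathfrak{A}_C$, whose letters give the current values of the
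subformulas without atoms of $C$.

\smallskip\noindent\emph{The shape of a ring.}
Choose a cycle through all nested edges $e_1,\dots,e_r$ of $C$, in this order, with indices
modulo $r$. Let $e_j$ go from $a_j$ to $b_j$. The $a_j$ are distinct. If a possibly empty
path of plain edges leads from $b_j$ to $a_l$, then $l=j+1$. Otherwise, this path and the
part of the cycle from $e_l$ to $e_j$ would form a closed walk through $e_j$ that avoids
$e_{j+1}$. That walk would contain a cycle with the same property, against circularity.

Let $\theta_j$ be the largest subformula around the occurrence $e_j$ whose main connective
is temporal or a negation. Any atom of $C$ in $\theta_j$ gives a nested edge leaving $a_j$,
so $e_j$ is the only such occurrence. The dynamic bodies for $C$ are built with $\wedge$
and $\vee$ from atoms of $C$, the $\theta_j$, and formulas without atoms of $C$.

Fix $t>0$ and substitute the values of the latter formulas. For truth values $y_1,\dots,y_r$,
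let $M(y)$ be the least model of the rules for $C$ with each $\theta_j$ replaced by $y_j$.
By the observation on plain paths, the value of $b_j$ in $M(y)$ is a monotone function
$g_j(y_{j+1})$. If $y$ lists the actual values of the $\theta_j$ at $t$, then
$T_t\cap C=M(y)$. Indeed, $T_t\cap C$ is a model of these rules, and by persistence any
smaller model would contradict its stability.

Now walk from the occurrence of $b_j$ up to the root of $\theta_j$, then through $g_{j-1}$ to
$b_{j-1}$, and so on. We meet a cyclic sequence of cells. Each $\wedge$, $\vee$ and $g_j$ is a
gate, each $\prev$ is a delay, each $\since$ and $\trig$ is a latch, and there may also be
negations. The actual values at $t$ solve the equations of these cells. There are two cases.
\begin{itemize}
\item There is no delay. Then the chosen cycle consists of present occurrences, so there is
no negation, and $T_t\cap C$ is the least model of the rules for $C$. Any solution of the
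equations, with values $y$ at the $\theta_j$, makes $M(y)$ a model of those rules. Hence the
actual values are the least solution, and $\mathfrak{A}_C$ is a ring automaton.
\item There is a delay. Then the solution is unique. Without negations, $\mathfrak{A}_C$ is
again a ring automaton. With negations, add a second copy of the cells that carries the
complemented values and uses the dual functions, which are monotone. Replace each negation by
crossing over between the two copies. This yields one ring of twice the length, or two rings
that each contain one copy of every cell. In either case, $\mathfrak{A}_C$ is isomorphic to a
subautomaton of a ring automaton with at most $2k$ bits.
\end{itemize}
By Lemma~\ref{lem:ring} and (F1), the nontrivial groups of $\mathfrak{A}_C$ are cyclic of
order at most $2k$, or at most $k$ in the absence of negations. The first letter of a trace
acts on $\mathfrak{A}_C$ as a constant map, and adding constant maps creates no nontrivial group.

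\smallskip\noindent\emph{The cascade.}
Let the level of a ring be the largest number of rings met by a path that starts in it.
Rings of the same level do not depend on each other. So the whole automaton is a cascade of
reset automata and of $h$ further factors, each being the direct product of the
$\mathfrak{A}_C$ of one level. Reset automata have only trivial groups. The groups of the $h$
factors are abelian and satisfy the stated bounds on primes. We conclude by (F2) and (F1).
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:solvable}}
Consider rule~\eqref{eq:counter}. At the $n$-th point satisfying $\varphi$, the formula
$(\prev\at{\varphi})^m p$ gives the value of $p$ at the $(n-m)$-th such point, and is false if
$n\le m$. By induction, $p$ holds there iff $n\equiv1\pmod m$. So, for $1\le r\le m$, the formula
$\at{\varphi}(\prev\at{\varphi})^{r-1}p$ says that the number of points satisfying $\varphi$ so far
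is positive and congruent to $r$. Together with $\neg\once\varphi$, this expresses every
$\mathsf{Mod}_{m,r}\varphi$.

Take a cascade as in (F3), with all initial states $0$. We express the state of each factor in
turn by past formulas. The action of the current letter on a factor depends on $W_t$ and on the
states of earlier factors, so it is already expressible. A reset automaton is in state $1$ iff
$\at{\gamma}\gamma_1$ holds, where $\gamma$ says that the action is constant and $\gamma_1$ that
it is the constant $1$. For a counter on $\Z_m$, introduce for each $c\in\Z_m$ an atom that counts,
by~\eqref{eq:counter}, the points where $c$ is added. These counts determine the state. Each new
atom occurs once in its own rule, under $\prev$, and all other auxiliary atoms in that rule belong
to earlier factors. So we obtain a definition with a circular graph, and acceptance is a past formula.

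The syntactic semigroup of $\eta^{-1}(1)$ is the given group, so Theorem~\ref{thm:upper} shows that
height at least $h$ is needed. The group embeds in the iterated wreath product of the $h$ abelian
factors of its derived series (the Krasner--Kaloujnine embedding). Each factor is a direct product
of cyclic groups. This gives a cascade of $h$ layers of counters, where counters in one layer do not
read each other. The construction above then has height at most $h$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:nesting}}
The Krohn--Rhodes complexity $c(M)$ of a finite semigroup $M$ is the least number of group factors in
a wreath product of groups and aperiodic semigroups that $M$ divides. It does not increase under
division. A formula whose counting operators are nested to depth $d$ is evaluated by a cascade of reset
automata and $d$ layers of counters. So the syntactic monoid of its language has complexity at most $d$.

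Let $\xi_1=\neg v\since\prev p$ and $\xi_{j+1}=\at{v}\prev\xi_j$. The body of the dynamic rule is
$v\wedge\prev\xi_{n-1}$. At every point exactly one of $p,\xi_1,\dots,\xi_{n-1}$ holds, and we regard
these as states $0,1,\dots,n-1$. The state at time $0$ is $0$. Later, the letter $\{v\}$ acts as the
rotation $g:j\mapsto j+1$ of $\Z_n$, and the letter $\emptyset$ acts as $e_0$, where $e_j$ sends $j$
to $j+1$ and fixes all other states. With $0$ as its only accepting state, this automaton is minimal
and accepts a left quotient of the language. Hence the monoid $M_n$ generated by $g$ and $e_0$ divides
the syntactic monoid.

We show $c(M_n)\ge n-1$, following the argument of Rhodes and Tilson for full transformation monoids.
Their theorem~\cite{rt} states that, if a finite semigroup contains a nontrivial group and is generated
by elements forming a chain in Green's $\mathcal{L}$-order, then its idempotents generate a subsemigroup
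of strictly smaller complexity. It applies to $M_n$ because $g$ is a unit. Clearly $c(M_2)\ge1$.
For $n\ge3$, all $e_j$ are idempotents of $M_n$, being conjugates of $e_0$. Applying
$e_{n-1},e_{n-2},\dots,e_0$ in this order rotates the set $\{1,\dots,n-1\}$, and $e_1$ also maps this set
into itself. The restrictions of these two maps generate a copy of $M_{n-1}$. Thus $c(M_n)>c(M_{n-1})$.
\end{proofof}

Fix a complete deterministic automaton $(Q,\delta,q_{\mathrm{in}})$ over $\Sigma$ and let $\kappa=|Q|!$.
For any word $v$ and any $j\ge|Q|$, the words $v^j$ and $v^{j+\kappa}$ act alike on $Q$.
A \emph{table} is a map $\tau:Q\times\Z_\kappa\to Q$.

\begin{lemma}\label{lem:marks}
For every $N\ge1$ there are past formulas $\sig{mark}$, $\sig{tick}$, and $\sigma_\tau$ for each table
$\tau$, all over $V$, such that the following hold on every $\W\in\Sigma^+$.
\begin{enumerate}
\item Time $0$ is a mark, and distinct marks are more than $N$ apart.
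\item Let $t>0$, let $s$ be the last mark strictly before $t$, and let $c$ be the number of ticks in
$(s+N,t]$. Then exactly one $\sigma_\tau$ holds at $t$, and for this $\tau$ we have
$\delta(q,W_{s+1}\cdots W_t)=\tau(q,c\bmod\kappa)$ for all $q\in Q$.
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:marks}}
Continue $\W$ arbitrarily to an infinite word. For $i\ge2N-1$, the \emph{window} at $i$ is
$W_{i-2N+1}\cdots W_i$. Call $i$ \emph{irregular} if its window has no period $\le N$. Two irregular
positions with the same window are more than $N$ apart, since their distance would otherwise be such a period.

List the words of length $2N$ as $u_1,\dots,u_K$. In round $j=1,\dots,K$, declare to be \emph{anchors} all
irregular positions with window $u_j$ that are more than $N$ away from the anchors of earlier rounds.
Anchors are more than $N$ apart, and each irregular position is within $N$ of one. Whether $i$ is an anchor
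depends only on the part of the word within distance $d=(K+2)N$ of $i$. The marks are $0$ and the points
$i+d$ with $i$ an anchor. Being a mark thus depends on a bounded part of the past. So it is independent of
the continuation and is expressed by a past formula, and the first claim holds.

A position is a tick if its window has least period $p\le N$ and the last $p$ letters of the window form the
lexicographically least of their rotations. This too is a past formula.

Let $s,t,c$ be as in the second claim, and put $E=d+N+1$. If $t-s<E+(|Q|+3)N$, choose the table
$\tau(q,\cdot)=\delta(q,W_{s+1}\cdots W_t)$. Otherwise, consider $J=[s+2N,\,t-E]$. There is no anchor
strictly between $s-d$ and $t-d$, so no position in $J$ is irregular.

Two consecutive windows in $J$, with least periods $p,p'\le N$, overlap in $2N-1\ge p+p'-1$ letters. By the
theorem of Fine and Wilf~\cite{fw}, the overlap has period $\gcd(p,p')$. It contains a full period of each
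window, so both windows have period $\gcd(p,p')$, and $p=p'$. Hence $W_{s+1}\cdots W_{t-E}$ has period $p$.
Its factors of length $p$ are the rotations of one word, and the $p$ rotations are distinct because $p$ is
least. So the ticks in $J$ occur exactly every $p$ positions, and each ends a copy of the same word $v$ of
length $p$. There are at least $|Q|+1$ of them.

Let $i_0$ and $i_1$ be the first and last tick in $J$. Then
\[
W_{s+1}\cdots W_t=u\,v^j\,w,\qquad u=W_{s+1}\cdots W_{i_0},\qquad w=W_{i_1+1}\cdots W_t .
\]
Here $j\ge|Q|$ and $j=c-c_0$, where $c_0$ counts the ticks in $(s+N,i_0]\cup(i_1,t]$. Choose the table
$\tau(q,r)=\delta(q,uv^{j'}w)$, for any $j'\ge|Q|$ with $j'\equiv r-c_0\pmod\kappa$.

In both cases, $\tau$ is determined by a bounded part of the past of $t$ and, in the second case, a bounded
part of the past of $s+3N$. In that case $s+3N$ is the last point up to $t$ that satisfies
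$\prev^{3N}\sig{mark}$, so it is reached by the prefix $\at{\prev^{3N}\sig{mark}}$. Hence the choice of
$\tau$ is expressed by a past formula $\sigma_\tau$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:branching}}
Let the automaton fixed above accept $L$, and put $n=2\kappa$, so that $n\ge\kappa+|Q|$.

\smallskip\noindent\emph{Wiring.}
Choose nested edges $e$ from $a$ to $b$ and $e'$ from $a'$ to $b'$ in the same ring, such that some cycle
through $e$ avoids $e'$. There are possibly empty paths avoiding both edges from $b$ to $a$, from $b$ to $a'$,
and from $b'$ to $a$. The first is the rest of the cycle. For the other two, any simple path will do: one from
$b$ to $a'$ neither enters $b$ nor leaves $a'$, and one from $b'$ to $a$ neither enters $b'$ nor leaves $a$.

For each other edge of $G$, from $x$ to $y$, take the \emph{copy rule} $\dyn(x\leftarrow y)$ if it is plain,
and the equivalent rule $\dyn(x\leftarrow\bot\since y)$ if it is nested. For $e$ and $e'$, take
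\[
\dyn(a\leftarrow\sig{outB}\wedge\prev B_n),\qquad\dyn(a'\leftarrow\sig{outA}\wedge\prev A_n),
\]
where, for $1\le j<n$,
\begin{align*}
B_1&=\at{\sig{rot}}(b\vee\sig{one}), & B_{j+1}&=\at{\sig{rot}}\prev B_j,\\
\sig{And}&=(\neg\sig{pick}\vee b')\since\sig{new}, &
\sig{Or}&=\neg\sig{clear}\since(\sig{add}\wedge\sig{And}),\\
A_1&=\at{\sig{push}}\sig{Or}, & A_{j+1}&=\at{\sig{push}}\prev A_j .
\end{align*}
The \emph{signals} $\sig{outA}$, $\sig{outB}$, $\sig{rot}$, $\sig{one}$, $\sig{pick}$, $\sig{new}$,
$\sig{clear}$, $\sig{add}$ and $\sig{push}$ will be past formulas over $V$, and $\sig{outA}$ and $\sig{outB}$
will never hold together. There are no initial rules. The graph of this definition is $G$, and no auxiliary
atom is in the scope of negation.

An auxiliary atom is true iff copy rules lead from it to one of the two rules above with a true body. Hence
$\sig{outB}$ gives both $b$ and $b'$ the previous value of $B_n$, and $\sig{outA}$ gives $b$ the previous value
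of $A_n$. Without either signal, $b$ is false. The sequence $B=(B_1,\dots,B_n)$ is a register that shifts by one
place when $\sig{rot}$ holds, and is unchanged otherwise. So is $A=(A_1,\dots,A_n)$, with $\sig{push}$.

\smallskip\noindent\emph{Routines.}
An \emph{instruction} is the set of signals that hold at one point.
\begin{itemize}
\item $\{\sig{rot},\sig{outB}\}$ rotates $B$ cyclically and shows the bit leaving $B_n$ at $b'$.
\item $\{\sig{rot}\}$ and $\{\sig{rot},\sig{one}\}$ shift $0$ and $1$ into $B$. So $n$ instructions write any
given content into $B$.
\item $\{\sig{rot},\sig{push},\sig{outA}\}$, repeated $n$ times, moves the content of $A$ into $B$.
\end{itemize}
Next, let $\mu$ be a monotone Boolean function of $B$, written as a disjunction of conjunctions of bits. To
\emph{emit} $\mu$, first execute $\{\sig{clear}\}$. For each conjunction, execute $\{\sig{new}\}$, then $n$
rotations with $\sig{pick}$ added whenever a bit of the conjunction is shown, and then $\{\sig{add}\}$. Finish
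with $\{\sig{push}\}$. The formula $\sig{And}$ accumulates each conjunction and $\sig{Or}$ their disjunction.
So $B$ is restored, and the value $\mu(B)$ is shifted into $A$.

Number the states in $Q$ from $1$ to $|Q|$. Say that $A$ \emph{codes} $q$ if $A_q$ is the only true bit among
$A_1,\dots,A_{|Q|}$. Say that $B$ \emph{codes} $c\in\Z_n$ if $B_{c+1}$ is its only true bit. A rotation adds one
to $c$. The routine $\mathrm{Init}(q)$ emits $|Q|$ constants so that $A$ codes $q$, and writes the code of $0$
into $B$.

For a table $\tau$, the routine $\mathrm{Update}(\tau)$ starts with $A$ coding some $q$ and $B$ coding some $c$.
It emits the $\kappa$ functions ``$c\equiv r\pmod\kappa$'', each a disjunction of bits of $B$. The first
$\kappa+|Q|$ bits of $A$ now identify both $q$ and $c\bmod\kappa$. The routine moves $A$ into $B$. For
$q'=|Q|,\dots,1$, it emits the disjunction, over all pairs $(q'',r)$ with $\tau(q'',r)=q'$, of the conjunction of
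the bit for $q''$ and the bit for $r$. Finally it writes the code of $0$ into $B$. At the end, $A$ codes
$\tau(q,c\bmod\kappa)$.

These finitely many routines are fixed sequences of instructions that depend only on the automaton. Pad them
with empty instructions to a common length $N\ge1$, and apply Lemma~\ref{lem:marks} with this $N$.

\smallskip\noindent\emph{Control.}
No signal holds at time $0$. During the $N$ points after a mark $s$, execute
$\mathrm{Init}(\delta(q_{\mathrm{in}},W_0))$ if $s=0$, and otherwise $\mathrm{Update}(\tau)$ for the $\tau$ such that
$\sigma_\tau$ holds at $s$. These periods are disjoint and contain no mark. At every other positive point, rotate
$B$ if $\sig{tick}$ holds, and execute the empty instruction if not. Each signal is thus a past formula over $V$.

Let $q_t=\delta(q_{\mathrm{in}},W_0\cdots W_t)$. We claim that, if $s$ is the last mark strictly before $t$ and
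$t\ge s+N$, then at time $t$ the register $A$ codes $q_s$, and $B$ codes the number of ticks in $(s+N,t]$ modulo $n$.
For $s=0$ this follows from the effect of $\mathrm{Init}$. If it holds for $s$, then it holds in particular at the
next mark $s'$. By Lemma~\ref{lem:marks} and since $\kappa$ divides $n$, the routine started after $s'$ leaves the
codes of $q_{s'}$ and $0$ at time $s'+N$. After that, $A$ is unchanged and $B$ counts ticks. This proves the claim.

\smallskip\noindent\emph{The query.}
For $t\ge s+N$, the claim and Lemma~\ref{lem:marks} show that $q_t$ is determined by the current values of the
formulas $A_j$, $B_j$ and $\sigma_\tau$. This covers all positive marks, and $q_0$ is determined by $W_0$. For
$s<t<s+N$, the state $q_t$ is determined by $q_s$ and the last $t-s$ letters, which are accessible through fewer than
$N$ applications of $\prev$. Hence ``$q_t$ is accepting'' is expressed by a past formula $\psi$, and the resulting query
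recognises $L$.
\end{proofof}

Corollary~\ref{cor:two} is this construction for one vertex with two nested edges, where no copy rule is needed.

\begin{proofof}{Theorem~\ref{thm:main}}
Any edge from $x$ to $y$ can be realised without effect by a rule with head $x$ and body $\bot\wedge y$ or
$\bot\wedge\prev y$. So every $\Lang(G)$ contains the star-free languages, which are defined by formulas $\psi$ over
$V$. A flat graph is circular of height $0$, so Theorem~\ref{thm:upper} completes the first claim.

If $G$ is not flat, take a cycle with a nested edge from $a$ to $b$. Use the rule $\dyn(a\leftarrow\prev\prev b)$ for
this edge, copy rules for the rest of the cycle, and rules without effect elsewhere. Make the atoms of the cycle initially
true. They then hold exactly at the even points, so the query $a$ recognises the words of odd length. This language is not
star-free. The rest of the second claim follows from Theorems~\ref{thm:upper} and~\ref{thm:solvable}.

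The third claim follows from Theorem~\ref{thm:branching}, since every query recognises a regular language by the first
paragraph of the proof of Theorem~\ref{thm:upper}.
\end{proofof}

\end{document}
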